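# Smooth Contextual Bandits: The Exact Order of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax regret of the smooth contextual bandit problem of Hu, Kallus and Mao, for every Hölder smoothness $\beta\ge1$, margin exponent $\alpha\ge0$, dimension $d$ and fixed number of arms. Their upper bound is $O(T^{\zeta_0}\log^{1+d/(2\beta)}T+\log^2T)$ with $\zeta_0=\frac{\beta+d-\alpha\beta}{2\beta+d}$, and their lower bound requires $\alpha\beta\le d$. Under the same assumptions, we give an algorithm with regret $O(T^{\zeta_0}+\log T)$ that knows neither $\alpha$ nor the support of the contexts. In dimensions one and two its regret can be polynomially smaller still, because regular decision regions rule out tangencies between reward functions. For $d=1$ and $1/\beta<\alpha\le1$, the rate is governed by the largest *odd* integer not exceeding $1/\alpha$. For $d=2$ and $\max\{2/3,2/\beta\}<\alpha<1$, it is $T^{1/(\beta+1)}\log T$, and saddle points make the logarithm necessary. We prove matching lower bounds in all cases.

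## 1 Introduction

In a contextual bandit, a decision maker repeatedly sees a context, chooses one of finitely many arms, and observes the reward of that arm only. Its regret is the expected reward lost over $T$ rounds by not knowing the best arm for each context. In nonparametric models, the achievable regret depends on the dimension $d$, the smoothness $\beta$ of the expected rewards, and a margin exponent $\alpha$ that limits how often two arms are nearly tied.

**What is known.** Hu, Kallus and Mao (2022), henceforth HKM, study $\beta\ge1$ when the contexts have a density bounded above and below and each arm is optimal on a regular region. Their main result (Theorem 2 of the arXiv version) is the regret bound
$$
O\big(T^{\zeta_0}\log^{1+\frac d{2\beta}}T+\log^2T\big),\qquad \zeta_0=\frac{\beta+d-\alpha\beta}{2\beta+d}. \tag{1}
$$
They prove a lower bound of order $T^{\zeta_0}$ when $\alpha\beta\le d$, and they show that the regret is polylogarithmic when $\alpha>d$. This leaves two questions. Are the logarithms necessary? Is $\zeta_0$ the right exponent when $\alpha\beta>d$, a condition that holds for any fixed $\alpha>0$ once the rewards are smooth enough?

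**Our contribution: the rate up to constants.** We answer both questions with no additional assumptions. Table 1 gives the result. One algorithm attains every row.

| Regime | Upper bound of HKM | Minimax regret |
|---|---|---|
| $\alpha\beta\le d$ | $T^{\zeta_0}\log^{1+d/(2\beta)}T$ | $T^{\zeta_0}$ |
| $d=1$, $\ \frac1\beta<\alpha\le1$ | same | $T^{\frac{\beta+1-\beta/q_*}{2\beta+1}}$ |
| $d=2$, $\ \max\{\frac23,\frac2\beta\}<\alpha<1$ | same | $T^{\frac1{\beta+1}}\log T$ |
| $\alpha>d$ or $\alpha\ge1+\frac d\beta$ | polylogarithmic, at best $\log^2T$ | $\log T$ |
| all remaining cases | $T^{\zeta_0}\log^{1+d/(2\beta)}T$ | $T^{\zeta_0}$ |

*Table 1. Orders of regret. Here $q_*$ is the largest odd integer not exceeding $d/\alpha$.*

The improvement can be polynomial. For $(d,\beta,\alpha)=(1,3,\frac12)$ the exponent drops from $5/14$ to $1/7$. For $(2,3,\frac34)$ it drops from $11/32$ to $1/4$.

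Three ideas give the upper bound.

1. *Errors have only local effects.* Estimates share data across cells, but the decision at a context depends on a bounded number of cells per epoch. We therefore never take a union bound over the context space.
2. *Randomization is rarely needed.* We randomize between two arms only when their fitted polynomials are close on a whole cell. Elsewhere, greedy play supplies enough data.
3. *Regularity sharpens the margin.* Two arms remain in competition near a point only if each is nearly optimal on a substantial part of its neighborhood. The leading Taylor term of their difference must then change sign.

### 1.1 Related Literature

**Nonparametric regression and classification.** Audibert and Tsybakov (2005, 2007) obtained fast rates for local polynomial classifiers, with a lower bound for $\alpha\beta\le d$. Proposition 3.4 of the 2005 paper shows that smoothness and margin constrain each other. We borrow their eigenvalue test for local fits, their peeling argument, and their hypercube of bumps. Locatelli, Carpentier and Kpotufe (2017) proved an active learning lower bound for $\alpha=1$ and all $\beta$, a precedent for going beyond $\alpha\beta\le d$. Our analytic tools are classical: a Remez-type inequality (Brudnyi and Ganzburg, 1973), Whitney's extension theorem (Stein, 1970), and a sublevel set estimate (see Carbery, Christ and Wright, 1999).

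**Contextual bandits.** For $\beta\le1$, Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) developed binning algorithms. The latter avoid logarithmic factors by letting the confidence level depend on the scale, an idea we also use. Their bins do not share data.

HKM is the closest work. We take from it the epoch structure, elimination by local polynomial regression, and the principle that an arm lacking data near a point may be discarded there. Ruling out arms with a cautious estimate and then acting greedily goes back to Goldenshluger and Zeevi (2013) in the linear model; see also Bastani, Bayati and Khosravi (2021).

Later work has treated unknown smoothness (Gur, Momeni and Wager, 2022) and fairness and corruption (Zhang and Wang, 2026). For $\beta>1$, both reach the exponent $\zeta_0$ up to logarithms. Zhang and Wang establish optimality for $\alpha\beta\le d$ and leave the rate for $\alpha\beta>d$ uncharacterized.

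### 1.2 Notation

Let $D=2\beta+d$, and let $\mathfrak b$ be the largest integer strictly below $\beta$. Polynomials have degree at most $\mathfrak b$, and $M$ is the dimension of the space they form. We write $B(x,r)$ for a closed Euclidean ball and $v_d=\operatorname{Leb}B(0,1)$.

Let $U$ be a ball of radius $r$, or a cube of side $2r$, with center $z$. Then $|P|_U$ denotes the Euclidean norm of the coefficient vector of $u\mapsto P(z+ru)$. Thus $\sup_U|P|\le\sqrt M\,|P|_U$.

The positive constants $c,C$ may change from line to line. They depend only on the parameters of the problem class, including the number of arms, and never on $T$ or the instance.

### 1.3 Organization

Section 2 states the problem and identifies the margin exponent that governs it. Section 3 presents the algorithm, Section 4 gives the upper and lower bounds, and Section 5 concludes. Complete proofs are in the appendix.

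## 2 The Smooth Contextual Bandit Problem

### 2.1 Model and Assumptions

Let $\mathcal A$ be a finite set of at least two arms. The vectors $(X_t,(Y_t(a))_{a\in\mathcal A})$ are i.i.d., with $Y_t(a)\in[0,1]$. A policy $\pi$ chooses $A_t$, possibly at random, from $X_t$ and the past observations. It then sees $Y_t=Y_t(A_t)$. On the support $\mathcal X$ of $X$, define
$$
\eta_a(x)=\mathbb E[Y(a)\mid X=x],\qquad \Delta_a(x)=\max_b\eta_b(x)-\eta_a(x),\qquad \mathcal Q_a=\{x\in\mathcal X:\Delta_a(x)=0\}.
$$
The regret is $R_T(\pi)=\mathbb E\sum_{t\le T}\Delta_{A_t}(X_t)$. The following assumptions are those of HKM, in their multi-armed form.

**Assumption 1 (Smoothness).** Each $\eta_a$ is $L_1$-Lipschitz and $\mathfrak b$ times continuously differentiable. Its Taylor polynomials satisfy $|\eta_a(y)-P_{a,x}(y)|\le L\|y-x\|^\beta$ for $x,y\in\mathcal X$, where $\beta\ge1$.

**Assumption 2 (Regular decision regions).** Each $\mathcal Q_a$ is nonempty, and $\operatorname{Leb}(\mathcal Q_a\cap B(x,r))\ge c_0v_dr^d$ for $x\in\mathcal Q_a$ and $r\le r_0$.

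**Assumption 3 (Strong density).** The set $\mathcal X\subseteq[0,1]^d$ is compact, and $X$ has a density $\mu$ with $0<\mu_{\min}\le\mu\le\mu_{\max}$ on $\mathcal X$.

**Assumption 4 (Margin).** For all arms $a,b$ and all $\tau>0$, $\ \mathbb P(0<|\eta_a(X)-\eta_b(X)|\le\tau)\le\gamma\tau^\alpha$.

We take $r_0\le1$ without loss of generality. Since $\mathcal X=\bigcup_a\mathcal Q_a$, the volume bound in Assumption 2 also holds for $\mathcal X$.

### 2.2 Minimax Regret

Let $\mathcal P$ be the class of instances satisfying Assumptions 1–4 with given parameters, and let $\mathcal R_T=\inf_\pi\sup_{\mathcal P}R_T(\pi)$. Define the *effective margin exponent*
$$
\alpha_*=\begin{cases}\alpha,&\alpha\le d/\beta,\\ \max\{\alpha,1/q_*\},& d/\beta<\alpha\le d,\\ \infty,&\alpha>d,\end{cases}
$$
where $q_*$ is the largest odd integer not exceeding $d/\alpha$. The *saddle case* is $d=2$ with $\max\{2/3,2/\beta\}<\alpha<1$. There $\alpha_*=1$. The rate in Table 1 is
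$$
\psi_T=\begin{cases}\log T,&\zeta=0,\\ T^\zeta\log T,&\text{in the saddle case},\\ T^\zeta,&\text{otherwise},\end{cases}
\qquad\text{where}\quad \zeta=\frac{(\beta+d-\alpha_*\beta)_+}{2\beta+d}. \tag{2}
$$

### 2.3 How Regularity Sharpens the Margin

We begin with two preliminary facts. The first says that a polynomial is rarely small.

**Lemma 1.** For each $\delta>0$ there is $\nu(\delta)\in(0,1]$, depending only on $\delta,d,\mathfrak b$, such that for every ball or cube $U$ and every polynomial $P\neq0$,
$$
\operatorname{Leb}\{y\in U:|P(y)|\le\nu(\delta)|P|_U\}\le\delta\operatorname{Leb}U .
$$

The second says that, when $\alpha\beta>d$, a difference of rewards cannot be very flat where it is nonzero.

**Lemma 2.** Suppose $\alpha\beta>d$, and put $q=\lfloor d/\alpha\rfloor\le\mathfrak b$. There are $c,r_1>0$ such that, for $f=\eta_b-\eta_a$ and every $x\in\mathcal X$ with $f(x)\ne0$:

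(i) $\sup_{\mathcal X\cap B(x,r)}|f|\ge cr^{d/\alpha}$ for all $r\le r_1$;

(ii) $\max_{|j|\le q}|\partial^jf(x)|\ge c$.

Lemma 2 allows near-tangencies, such as $f(x)=(x-x_0)^2+u$ with $u>0$ tiny. Many contexts are then nearly tied. However, Assumption 2 reveals that arm $a$ is suboptimal near $x_0$ long before the data reveal the sign of $u$. The next definition describes the arms that cannot be dismissed in this way.

**Definition 1 (Contenders).** Fix $c_1\in(0,c_0v_d]$ and $C_1>0$. Arm $a$ is a *$k$-contender* at $x\in\mathcal X$ if
$$
\operatorname{Leb}\big\{y\in\mathcal X\cap B(x,2\sqrt d\,2^{-k}):\Delta_a(y)\le C_1k2^{-k\beta}\big\}\ge c_12^{-kd}.
$$

By Assumption 2, an arm that is optimal at $x$ is a $k$-contender there whenever $2^{-k}\le r_0$. Contenders satisfy a stronger margin condition.

**Proposition 1.** Let $\bar\alpha=\min\{\alpha_*,1+d/\beta\}$. For each sufficiently large $k$ there is $C$ such that, for all arms $a,b$ and $\tau\in(0,1]$,
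$$
\mathbb P\big(0<|\eta_a(X)-\eta_b(X)|\le\tau,\ a\text{ and }b\text{ are $k$-contenders at }X\big)\le
\begin{cases}C\tau\log(e/\tau),&\text{in the saddle case},\\ C\tau^{\bar\alpha},&\text{otherwise.}\end{cases}
$$
The threshold for $k$ depends only on $c_1,C_1$ and the class parameters. The constant $C$ depends on these and on $k$.

We will apply Proposition 1 at a single level $k$ that does not grow with $T$.

## 3 SharpBandit: One Algorithm for Every Margin

### 3.1 Grid and Epoch Structure

Let $h_k=2^{-k}$ and $\epsilon_k=h_k^\beta$. The *level-$k$ cubes* are the half-open dyadic cubes of side $h_k$ that partition $\mathbb R^d$, and $I_k(x)$ is the one containing $x$. For such a cube $I$, let $I^+$ be the union of $I$ and its $3^d-1$ neighbors.

Let $k_0$ be the least positive integer with $h_{k_0}\le r_0$. Let $K$ be the least integer $K\ge k_0$ with $2^{KD}\ge T$. Epoch $k\in\{k_0,\dots,K\}$ has length $n_k$ and tolerance $w_k$, where
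$$
\ell_k=K-k+1,\qquad m_k=\min\{k,\sqrt{\ell_k}\},\qquad n_k=\big\lceil\lambda\,\ell_k\,m_k^{-2}\,2^{kD}\big\rceil,\qquad w_k=C_wm_k\epsilon_k. \tag{3}
$$
The constants $\lambda,C_w\ge1$ are specified in Section 3.4. We have $K\le C\log T$ and $T\le\sum_kn_k\le CT$ for $T\ge3$.

### 3.2 The Local Polynomial Estimates

For a level-$k$ cube $I$ with center $z$, let $\phi_I(y)\in\mathbb R^M$ list the monomials of degree at most $\mathfrak b$ in $(y-z)/(3h_k/2)$, starting with the constant $1$. Its entries are bounded by $1$ in absolute value on $I^+$. Put
$$
G_{a,I}=\frac1{n_kh_k^d}\sum_{t\in\text{epoch }k}\mathbb I(A_t=a,\,X_t\in I^+)\,\phi_I(X_t)\phi_I(X_t)^\top .
$$
Arm $a$ *passes* at $I$ if $\lambda_{\min}(G_{a,I})\ge\theta$. In that case, $\hat\eta_{a,I}$ is the least squares polynomial fitted to the observations appearing in this sum.

### 3.3 The Algorithm

The algorithm maintains an active set $\mathcal A_k(x)$ and a nonempty sampling set $\mathcal S_k(x)\subseteq\mathcal A_k(x)$.

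> **Algorithm 1 (SharpBandit).** Set $\mathcal A_{k_0}(x)=\mathcal S_{k_0}(x)=\mathcal A$. For $k=k_0,\dots,K$, stopping at time $T$:
>
> 1. **Sample.** For $n_k$ rounds, draw $A_t$ uniformly from $\mathcal S_k(X_t)$.
> 2. **Screen.** For each $x$, put $I=I_k(x)$, and let $\mathcal A'_k(x)$ consist of the arms in $\mathcal A_k(x)$ that pass at $I$. If there are none, set $\mathcal A_{k+1}(x)=\mathcal S_{k+1}(x)=\mathcal A_k(x)$ and skip steps 3 and 4 for this $x$.
> 3. **Eliminate.** Let the *leader* $b$ maximize $\hat\eta_{b,I}(x)$ over $\mathcal A'_k(x)$, with ties broken in a fixed order. Set
> $$\mathcal A_{k+1}(x)=\{a\in\mathcal A'_k(x):\hat\eta_{b,I}(x)-\hat\eta_{a,I}(x)\le2w_k\}.$$
> 4. **Choose where to randomize.** Set
> $$\mathcal S_{k+1}(x)=\{a\in\mathcal A_{k+1}(x):|\hat\eta_{b,I}-\hat\eta_{a,I}|_{I^+}\le C_fw_k\}.$$

The active sets decrease with $k$. The sets need only be evaluated at observed contexts, from the stored polynomials. The whole run therefore takes $O(T\log T)$ arithmetic operations.

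### 3.4 Tuning Constants

Put $\delta_1=c_0v_d/(4\cdot3^d)$, $\kappa=c_0v_d/(2\cdot6^d)$ and $\delta_2=\kappa/(3^d|\mathcal A|)$. We use
$$
\theta=\frac{\mu_{\min}3^d\delta_1\nu(\delta_1)^2}{2|\mathcal A|},\qquad C_f=\frac2{\nu(\delta_2)},\qquad C_w=1+L(3\sqrt d)^\beta\Big(1+\sqrt{M(1+3^d\mu_{\max}/\theta)}\Big),
$$
$$
c_2=\frac{\theta^2}{4M^2(2\cdot3^d\mu_{\max}+\theta)},\qquad\lambda=\frac{2D}{c_2}.
$$
None of these depends on $\alpha$, $\gamma$ or $\mathcal X$. In the analysis, we apply Definition 1 with $c_1=\min\{c_0v_d,\theta/(2\mu_{\max})\}$ and $C_1=2^{\beta+2}C_w$.

## 4 Theoretical Guarantees: Matching Upper and Lower Bounds

### 4.1 Regret Upper Bound

We analyze the run continued to the end of epoch $K$, which can only increase the regret. Let $\bar G_{a,I}$ be the conditional expectation of $G_{a,I}$ given the earlier epochs.

Call a level-$k$ cube $I$ *stable* if $\|G_{a,I}-\bar G_{a,I}\|_{\rm op}\le\theta/2$ for every arm $a$. Define
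$$
Z_I=\mathbb I(I\text{ is stable})\max_{a\text{ passing at }I}\ \sup_{\mathcal X\cap I^+}|\hat\eta_{a,I}-\eta_a|,
$$
where an empty maximum is $0$. Call $I$ *good* if it is stable and $Z_I\le w_k$.

**Lemma 3.** For every level-$k$ cube $I$ and every $u\ge0$,
$$
\mathbb P(I\text{ is not good})\le C2^{-2D\ell_k},\qquad \mathbb P(Z_I\ge u\epsilon_k)\le Ce^{-cu^2}.
$$

Near the horizon, the first bound is only a constant, so we cannot assume that all cubes are good. We work instead with the local events
$$
\mathcal G_k(x)=\{\text{for each }k_0\le j\le k,\text{ the }3^d\text{ level-$j$ cubes in }I_j(x)^+\text{ are good}\}.
$$

**Lemma 4.** Let $x\in\mathcal X$ and suppose $\mathcal G_k(x)$ occurs. For every level-$k$ cube $I\subseteq I_k(x)^+$ and every $y\in I\cap\mathcal X$:

(i) every arm that is optimal at $y$ belongs to $\mathcal A'_k(y)$ and to $\mathcal A_{k+1}(y)$;

(ii) $\Delta_a(y)\le4w_k$ for all $a\in\mathcal A_{k+1}(y)$;

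(iii) $\operatorname{Leb}\{z\in I\cap\mathcal Q_a:a\notin\mathcal S_{k+1}(z)\}\le\kappa h_k^d$ for every arm $a$.

In addition:

(iv) if $k>k_0$, every arm in $\mathcal A_{k+1}(x)$ is a $k$-contender at $x$.

Statement (iii) says that greedy play withholds an arm from only a small part of its optimal region. Statement (iv) connects the algorithm to Proposition 1.

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 satisfies $R_T\le C\psi_T$ for all $T\ge3$. In particular, $R_T=O(T^{\zeta_0}+\log T)$ uniformly over $\mathcal P$.

*Proof sketch.* A constant number of initial epochs costs $O(\log T)$ and leaves only contenders. We then bound the expected regret at each context separately. If the local event first fails at level $j$, the surviving arms still have gaps at most $4w_{j-1}$, and the failure probability makes these losses summable. When the local event holds and $\zeta>0$, the last epochs dominate the regret. When $\zeta=0$, the algorithm is greedy up to exact ties, and epoch $k$ costs $O(1+K/k^2)$. The full proof is in Appendix A.3.

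### 4.2 Regret Lower Bound

As in HKM, the secondary parameters must be permissive enough for the class to contain hard instances. Without some such condition, $\mathcal P$ can be empty.

**Theorem 2.** Fix $d$, $\beta\ge1$, $\alpha\ge0$ and $L,L_1>0$. There is $\bar c>0$ such that, whenever $c_0,r_0,\mu_{\min}\le\bar c$ and $\mu_{\max},\gamma\ge1/\bar c$, we have $\mathcal R_T\ge c\psi_T$ for all large $T$. When $\zeta>0$, this holds even if the rewards of all arms are revealed after each round.

*Proof sketch.* We add bumps of unknown sign to a fixed polynomial. The polynomial is $0$ when $\alpha\beta\le d$, it is $x_1x_2$ in the saddle case, and it is $x_1^{q_*}$ otherwise. The support is shaped to produce the required margin while keeping the decision regions regular for every choice of signs. The bound $\log T$ follows from a two-instance argument in the manner of Lai and Robbins (1985). The full proof is in Appendix A.4.

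**Corollary 1.** Under the conditions of Theorem 2, $\mathcal R_T=\Theta(\psi_T)$.

## 5 Conclusions

We have found the order of the minimax regret in the HKM model for every $(\alpha,\beta,d)$. The logarithmic factor in (1) can always be removed, and the additive term can be reduced to $\log T$. Regularity of the decision regions also lowers the exponent in dimensions one and two.

Our algorithm, like that of HKM, uses the horizon, the smoothness, and the density and regularity constants. We have not optimized the dependence on the number of arms. Our lower bounds use the freedom to choose the support, so the rates for a prescribed support may be smaller.

## Appendix A. Omitted Proofs

### A.1 Supporting Lemmas

**Proof of Lemma 1.** By scaling, we may take $U$ to be the unit ball or $[-1,1]^d$. If the lemma fails, there are polynomials $P_n$ with $|P_n|_U=1$ and $\operatorname{Leb}\{y\in U:|P_n(y)|\le1/n\}>\delta\operatorname{Leb}U$. A subsequence converges uniformly on $U$ to some $P\ne0$. Then $\operatorname{Leb}\{y\in U:|P(y)|\le s\}\ge\delta\operatorname{Leb}U$ for every $s>0$. Hence $P$ vanishes on a set of positive measure, which is impossible. ∎

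We often use Lemma 1 in the following form, for $P\ne0$:
$$
E\subseteq U,\ \operatorname{Leb}E\ge2\delta\operatorname{Leb}U\quad\Longrightarrow\quad\operatorname{Leb}\{y\in E:|P(y)|>\nu(\delta)|P|_U\}\ge\delta\operatorname{Leb}U. \tag{4}
$$

**Lemma 5.** Let $f=\eta_b-\eta_a$ and $P_x=P_{b,x}-P_{a,x}$. Then $f$ extends to a $C^{\mathfrak b}$ function on $\mathbb R^d$ with Taylor polynomial $P_x$ at each $x\in\mathcal X$. Its derivatives of order at most $\mathfrak b$ are bounded by $C$, and those of order $\mathfrak b$ are $(\beta-\mathfrak b)$-Hölder with constant $C$.

*Proof.* Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4) gives exactly this conclusion for a closed set $\mathcal X$, provided that
$$
|\partial^jP_x(x)|\le C,\qquad|\partial^j(P_x-P_y)(x)|\le C\|x-y\|^{\beta-|j|}\qquad(x,y\in\mathcal X,\ |j|\le\mathfrak b).
$$
By (4) and the regularity of $\mathcal X$, every polynomial satisfies $|P|_{B(x,r)}\le C\sup_{\mathcal X\cap B(x,r)}|P|$ for $x\in\mathcal X$ and $r\le r_0$.

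Take $r=r_0$ and $P=P_x$. Since $|P_x|\le1+2L$ on $\mathcal X\cap B(x,r_0)$, the first condition follows.

Next take $r=\|x-y\|\le r_0$ and $P=P_x-P_y$. Comparing both polynomials with $f$ gives $|P|\le2L(1+2^\beta)r^\beta$ on $\mathcal X\cap B(x,r)$, and the second condition follows. For $\|x-y\|>r_0$, it follows from the first. ∎

**Lemma 6.** Suppose $f\in C^j$ and $|f^{(j)}|\ge s>0$ on an interval, where $j\ge1$. Then $\{|f|\le\tau\}$ has measure at most $C_j(\tau/s)^{1/j}$ in that interval.

*Proof.* If the measure exceeds $j\rho$, the set contains $j+1$ points at mutual distance at least $\rho$. The divided difference of $f$ at these points has absolute value at most $(j+1)\tau\rho^{-j}$. It also equals $f^{(j)}(\xi)/j!$ for some $\xi$. Hence $\rho^j\le(j+1)!\,\tau/s$. ∎

### A.2 Proofs for Section 2

**Proof of Lemma 2.** Put $N(r)=|P_x|_{B(x,r)}$, $S(r)=\sup_{\mathcal X\cap B(x,r)}|f|$ and $\nu=\nu(c_0/2)$. The function $N$ is continuous, and $N(0)=|f(x)|>0$.

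Suppose $0<r\le r_0$ and $\nu N(r)\ge2Lr^\beta$. By (4), we have $|P_x|>2Lr^\beta$, and hence $f\ne0$, on a subset of $\mathcal X\cap B(x,r)$ of measure at least $c_0v_dr^d/2$. Assumption 4 gives $\gamma S(r)^\alpha\ge\mu_{\min}c_0v_dr^d/2$. Also $S(r)\le(\sqrt M+1)N(r)$. So there is a constant $c_3>0$ such that
$$
\nu N(r)\ge2Lr^\beta\quad\Longrightarrow\quad\min\{S(r),N(r)\}\ge c_3r^{d/\alpha}. \tag{5}
$$

Since $d/\alpha<\beta$, we can choose $r_1\le r_0$ with $\nu c_3r^{d/\alpha}>2Lr^\beta$ on $(0,r_1]$. The function $\nu N(r)-2Lr^\beta$ is positive at $0$. It has no zero in $(0,r_1]$, because (5) would make it positive at that zero. The conclusion of (5) therefore holds on all of $(0,r_1]$. This proves (i).

By Lemma 5, for $r\le r_1$,
$$
c_3r^{d/\alpha}\le N(r)\le\sqrt M\max_{|j|\le q}|\partial^jf(x)|+Cr^{q+1}.
$$
Since $q+1>d/\alpha$, taking $r$ to be a small constant proves (ii). ∎

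**Proof of Proposition 1.** If $\alpha_*=\alpha$, the claim follows from Assumption 4. If $\alpha>d$, then $q=0$, and Lemma 2(ii) makes the event empty for $\tau<c$.

Now let $d/\beta<\alpha\le d$. If $d\ge3$, or if $d=2$ and $q_*\ge3$, then $1/\alpha<(q_*+2)/d\le q_*$, so $\alpha_*=\alpha$. If $d=2$ and $q_*=1$, then $\alpha>2/3$, and $\alpha_*>\alpha$ exactly when $\alpha<1$. It remains to treat $d=1$ and the saddle case. In the saddle case, $q=2$.

Extend $f=\eta_b-\eta_a$ by Lemma 5. Let $V$ be the set of $x\in\mathcal X$ at which $f(x)\ne0$ and both arms are $k$-contenders. Write $H_x(u)=\sum_{|j|=q}\partial^jf(x)u^j/j!$.

*Step I: The leading term changes sign.* We claim that, for each large $k$, there are $c',c''>0$ such that every $x\in V$ satisfies at least one of the following:

- (a) $\max_{|j|<q}|\partial^jf(x)|\ge c'$;
- (b) on $B(0,1)$, the form $H_x$ takes a value above $c''$ and a value below $-c''$.

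Let $c$ be the constant in Lemma 2(ii), take $c'\le c$, and suppose (a) fails. Then $|H_x|_{B(0,1)}\ge c/q!$. Put $r=2\sqrt d\,2^{-k}$, which is at most $1$ for large $k$. For $\|u\|\le1$, Taylor's formula gives
$$
|f(x+ru)-r^qH_x(u)|\le Cc'+Cr^{\min\{\beta,q+1\}}.
$$

Since $f\le\Delta_a$ on $\mathcal X$ and $a$ is a contender, we have $f(x+ru)\le C_1k2^{-k\beta}$ on at least a fraction $2\delta$ of the unit ball. Here $\delta=c_1/(2v_d(2\sqrt d)^d)$ does not depend on $k$. By (4), one such $u$ has $|H_x(u)|>c'':=\nu(\delta)c/q!$. At this point,
$$
H_x(u)\le r^{-q}\big(C_1k2^{-k\beta}+Cr^{\min\{\beta,q+1\}}+Cc'\big).
$$
Because $q<\beta$, the right side is below $c''$ if we first take $k$ large and then take $c'$ small. Hence $H_x(u)<-c''$. The same argument with $-f\le\Delta_b$ gives a point where $H_x>c''$.

From now on assume $\tau<c'$. Larger values are covered by increasing $C$.

*Step II: Dimension one.* If $q$ is even, $H_x(u)$ is a multiple of $u^q$ and cannot change sign. Then (a) holds, and $q_*=q-1$. If $q$ is odd, then $q_*=q$ and Lemma 2(ii) applies. In both cases, each $x\in V$ with $|f(x)|\le\tau$ has $|f^{(j)}(x)|\ge c'$ for some $1\le j\le q_*$.

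By Lemma 5, we can split $[0,1]$ into $O(1)$ intervals on which these derivatives oscillate by at most $c'/2$. Apply Lemma 6 to each interval containing such an $x$. This gives
$$
\operatorname{Leb}(V\cap\{|f|\le\tau\})\le C\tau^{1/q_*}=C\tau^{\bar\alpha}.
$$

*Step III: The saddle case.* Here $\beta>2$. Split $[0,1]^2$ into $O(1)$ squares $U$ on which the first derivatives oscillate by at most $c'/2$ and the Hessian by at most $c''$ in operator norm. Consider a square containing some $x\in V$ with $|f(x)|\le\tau$.

If (a) holds at $x$, one partial derivative is at least $c'/2$ in absolute value throughout $U$. Lemma 6 and Fubini's theorem give $\operatorname{Leb}(U\cap\{|f|\le\tau\})\le C\tau$.

If (b) holds, both eigenvalues of $\nabla^2f(x)$ exceed $2c''$ in absolute value. Therefore
$$
\|\nabla f(y)-\nabla f(z)\|\ge c''\|y-z\|\qquad(y,z\in U).
$$
It follows that $\{y\in U:\|\nabla f(y)\|\le2s\}$ has diameter at most $Cs$. In particular, the part of $U$ where $\|\nabla f\|\le\sqrt\tau$ has measure at most $C\tau$.

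For $s=2^i\sqrt\tau$ with $i\ge0$, cover $\{y\in U:s<\|\nabla f(y)\|\le2s\}$ by $O(1)$ axis-parallel squares of side $c_4s$, each meeting this set. The Hessian is bounded on $\mathbb R^2$. So, for a small constant $c_4$, one partial derivative is at least $s/2$ in absolute value throughout each square. Each square then meets $\{|f|\le\tau\}$ in measure at most $Cs\cdot\tau/s=C\tau$.

The gradient is bounded, so only $O(\log(e/\tau))$ values of $i$ occur. The total measure is at most $C\tau\log(e/\tau)$. Multiplying the measure bounds by $\mu_{\max}$ completes the proof. ∎

### A.3 Proofs for Section 4.1

**Proof of Lemma 3.** Write $n=n_k$ and $h=h_k$, and condition on the earlier epochs. The rounds of epoch $k$ are then i.i.d., and
$$
\bar G_{a,I}=h^{-d}\int_{\mathcal X\cap I^+}\frac{\mathbb I(a\in\mathcal S_k(y))}{|\mathcal S_k(y)|}\,\phi_I(y)\phi_I(y)^\top\mu(y)\,dy. \tag{6}
$$
Each entry of $nh^dG_{a,I}$ is a sum of $n$ independent terms bounded by $1$, each with second moment at most $3^d\mu_{\max}h^d$. Apply Bernstein's inequality to each entry of $G_{a,I}$ at deviation $\theta/(2M)$. This gives
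$$
\mathbb P(I\text{ is not stable})\le2M^2|\mathcal A|e^{-c_2nh^d}. \tag{7}
$$

Now condition also on all contexts and actions of epoch $k$. Suppose that $I$ is stable and that $a$ passes. Let $\Phi$ be the design matrix of the fit. Then $\Phi^\top\Phi=nh^dG_{a,I}$, so $\Phi^\dagger=(\Phi^\top\Phi)^{-1}\Phi^\top$ has norm at most $(\theta nh^d)^{-1/2}$. The number of rows of $\Phi$ is $nh^d(G_{a,I})_{11}\le nh^d(3^d\mu_{\max}+\theta)$.

Let $P$ be the Taylor polynomial of $\eta_a$ at a point of $\mathcal X\cap I^+$. On this set, $|\eta_a-P|\le L(3\sqrt d)^\beta\epsilon_k$. Least squares reproduces polynomials, so
$$
\hat\eta_{a,I}(y)-P(y)=\phi_I(y)^\top\Phi^\dagger(e+\xi),\qquad e_t=(\eta_a-P)(X_t),\quad\xi_t=Y_t-\eta_a(X_t).
$$
The term involving $e$ is at most $\sqrt{M(1+3^d\mu_{\max}/\theta)}\,L(3\sqrt d)^\beta\epsilon_k$ in absolute value. Hence
$$
\sup_{\mathcal X\cap I^+}|\hat\eta_{a,I}-\eta_a|\le(C_w-1)\epsilon_k+M\|\Phi^\dagger\xi\|_\infty .
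$$
The $\xi_t$ are conditionally independent and centered, and each lies in an interval of length $1$. Hoeffding's inequality and $c_2\le2\theta/M^2$ give
$$
\mathbb P\big(Z_I>(C_w-1)\epsilon_k+v\big)\le2M|\mathcal A|e^{-c_2nh^dv^2}\qquad(v\ge0). \tag{8}
$$

By (3), $nh^d\ge\lambda\ell_k(m_k\epsilon_k)^{-2}$. Also $1\le m_k$ and $m_k\epsilon_k\le k2^{-k}\le1$. Therefore (7), and (8) with $v=m_k\epsilon_k$, show that $I$ fails to be good with probability at most $Ce^{-c_2\lambda\ell_k}=Ce^{-2D\ell_k}$.

Finally, $m_k^2\le\ell_k$ gives $nh^d\ge\epsilon_k^{-2}$. The second claim then follows from (8). ∎

**Proof of Lemma 4.** We use induction on $k$, noting that $\mathcal G_k(x)\subseteq\mathcal G_{k-1}(x)$. The induction rests on the following inclusions. If $I\subseteq I_k(x)^+$ is a level-$k$ cube and $y\in I$, then
$$
B(y,h_k)\subseteq I^+\subseteq I_{k-1}(x)^+ . \tag{9}
$$
The second inclusion holds because $I^+$ extends at most $2h_k=h_{k-1}$ beyond $I_k(x)$ in each coordinate.

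*Statements (i) and (ii).* Let $y\in I\cap\mathcal Q_a$, and put
$$
E=\{z\in\mathcal Q_a\cap B(y,h_k):a\in\mathcal S_k(z)\}.
$$
If $k>k_0$, then Assumption 2, (9), and statement (iii) at level $k-1$ give
$$
\operatorname{Leb}E\ge c_0v_dh_k^d-3^d\kappa(2h_k)^d=\tfrac12c_0v_dh_k^d=2\delta_1\operatorname{Leb}I^+ .
$$
The same lower bound holds for $k=k_0$, since every arm is then sampled everywhere.

For a unit vector $v$, apply (4) to the polynomial $v^\top\phi_I$. By (6),
$$
v^\top\bar G_{a,I}v\ge\frac{\mu_{\min}}{|\mathcal A|}3^d\delta_1\nu(\delta_1)^2=2\theta .
$$
Since $I$ is stable, $a$ passes at $I$. Also $a\in\mathcal A_k(y)$, by initialization or by (i) at level $k-1$. Thus $a\in\mathcal A'_k(y)$.

Every passing arm is estimated within $w_k$ at $y$. So the leader's estimate exceeds that of $a$ by at most $2w_k$, which proves (i). Any $a'\in\mathcal A_{k+1}(y)$ has $\hat\eta_{a',I}(y)\ge\hat\eta_{a,I}(y)-2w_k$. Hence $\Delta_{a'}(y)\le4w_k$, which proves (ii).

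*Statement (iii).* Suppose $z\in I\cap\mathcal Q_a$ and $a\notin\mathcal S_{k+1}(z)$. Let $b$ be the leader at $z$, and put $P=\hat\eta_{b,I}-\hat\eta_{a,I}$. By (i), $a\in\mathcal A_{k+1}(z)$, so $|P|_{I^+}>C_fw_k$ and
$$
|P(z)|\le2w_k<\nu(\delta_2)|P|_{I^+}.
$$
For each $b$, Lemma 1 bounds the measure of such points by $\delta_23^dh_k^d$. Summing over $b$ gives $\kappa h_k^d$.

*Statement (iv).* Let $I=I_k(x)$ and $a\in\mathcal A_{k+1}(x)$. By (i), $\mathcal A'_k(x)$ is nonempty, so $a$ passes at $I$. Stability gives $(\bar G_{a,I})_{11}\ge\theta/2$. By (6),
$$
\operatorname{Leb}\{y\in\mathcal X\cap I^+:a\in\mathcal S_k(y)\}\ge\frac{\theta h_k^d}{2\mu_{\max}}\ge c_1h_k^d .
$$
This set lies in $B(x,2\sqrt dh_k)$. By (9) and statement (ii) at level $k-1$, its points satisfy $\Delta_a(y)\le4w_{k-1}\le C_1k2^{-k\beta}$. ∎

**Proof of Theorem 1.** Put $p=1+\bar\alpha$, so that $\beta p\le D$ and $\zeta=1-\beta p/D$. Let $\Lambda=\log T$ in the saddle case and $\Lambda=1$ otherwise.

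Fix a constant $k_1>k_0$ large enough for Proposition 1. If $\alpha\beta>d$, we also require that, for all $k\ge k_1$,
$$
h_k\le r_1\qquad\text{and}\qquad(\sqrt MC_f+2)\,C_w\,k\,h_k^\beta<c\,h_k^{d/\alpha}, \tag{10}
$$
with $c,r_1$ from Lemma 2. If $K\le k_1$, then $T$ is bounded and the theorem is trivial. So assume $K>k_1$. Epochs $k\le k_1$ contain at most $CK\le C\log T$ rounds, which bounds their regret.

*Step I: Decomposition at a fixed context.* For $x\in\mathcal X$ and $\tau\ge0$, define the deterministic function
$$
g(x,\tau)=\max\{\Delta_a(x):a\text{ is a $k_1$-contender at }x,\ \Delta_a(x)\le\tau\}.
$$
It is nondecreasing in $\tau$ and at most $\min\{\tau,1\}$. Optimal arms are contenders, so Proposition 1, summed over pairs of arms, gives
$$
\int g(x,\tau)\mu(x)\,dx\le C\Lambda\tau^p\qquad(\tau\ge\epsilon_K). \tag{11}
$$

Put $\rho_k(x)=\max_{a\in\mathcal S_{k+1}(x)}\Delta_a(x)$. Contexts are independent of the past, so the regret of epoch $k+1$ is at most $n_{k+1}\int\mathbb E\rho_k(x)\,\mu(x)\,dx$.

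The active sets are nested. By Lemma 4(ii) and (iv), we have $\rho_k(x)\le g(x,4w_j)$ on $\mathcal G_j(x)$ whenever $k_1\le j\le k$. Split according to the first level at which $\mathcal G_j(x)$ fails. Each level involves only $3^d$ cubes, so Lemma 3 gives, for $k_1\le k<K$,
$$
\mathbb E\rho_k(x)\le\mathbb E\big[\rho_k(x)\mathbb I(\mathcal G_k(x))\big]+C2^{-2DK}+C\sum_{j=k_1+1}^K2^{-2D\ell_j}g(x,4w_{j-1}). \tag{12}
$$
The middle term covers a failure at some level $j\le k_1$.

*Step II: The cost of failures.* We have $\sum_kn_k\le CT$ and $2^{KD}\ge T$. The middle term of (12) therefore contributes $O(1)$ in total.

Next, $w_{j-1}\le C_w(\ell_j+1)^{1/2}2^{\beta\ell_j}\epsilon_K$. By (11) and $\beta p\le D$, the last term contributes at most
$$
C\Lambda T\epsilon_K^p\sum_{\ell\ge1}(\ell+1)^{p/2}2^{-D\ell}\le C\Lambda T^\zeta .
$$

*Step III: The first term when $\zeta>0$.* On $\mathcal G_k(x)$ we have $\rho_k(x)\le g(x,4w_k)$. Also $n_{k+1}\le C\ell_k2^{kD}$ and $w_k\le C_w\ell_k^{1/2}2^{-k\beta}$. The total contribution is at most
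$$
C\Lambda\sum_{k<K}\ell_k^{1+p/2}2^{kD\zeta}\le C\Lambda2^{KD\zeta}\le C\Lambda T^\zeta .
$$

*Step IV: The first term when $\zeta=0$.* Here $\beta p=D$, $\Lambda=1$ and $\alpha\beta>d$. Suppose $\mathcal G_k(x)$ occurs. Let $I=I_k(x)$, and let $b$ be the leader at $x$. Every $a\in\mathcal S_{k+1}(x)$ satisfies
$$
\sup_{\mathcal X\cap B(x,h_k)}|\eta_b-\eta_a|\le(\sqrt MC_f+2)w_k .
$$
By (10) and Lemma 2(i), this forces $\eta_a(x)=\eta_b(x)$. Thus $\rho_k(x)=\Delta_b(x)$.

An optimal arm lies in $\mathcal A'_k(x)$, so $\Delta_b(x)\le2Z_I$. Since $b$ is a $k_1$-contender, $\rho_k(x)\le g(x,2Z_I)$. Lemma 3 now gives
$$
\mathbb E\big[\rho_k(x)\mathbb I(\mathcal G_k(x))\big]\le C\sum_{i\ge0}e^{-ci^2}g\big(x,2(i+1)\epsilon_k\big).
$$
By (11), the integral of the right side against $\mu$ is at most $C\epsilon_k^p=C2^{-kD}$. The total contribution is at most
$$
C\sum_{k\le K}\frac{\ell_k}{m_k^2}\le C\sum_{k=1}^K\Big(1+\frac K{k^2}\Big)\le CK\le C\log T .
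$$
Adding the contributions proves $R_T\le C\psi_T$.

For the last assertion, note that $\alpha_*\ge\alpha$, with strict inequality in the saddle case. Hence $\psi_T=O(T^{\zeta_0}+\log T)$. ∎

### A.4 Proofs for Section 4.2

We construct instances in $[-1,1]^d$. An affine rescaling places them in $[0,1]^d$ and changes only constants.

In every instance, $X$ is uniform on a finite union $\mathcal X$ of closed boxes. The rewards are conditionally independent Bernoulli variables with
$$
\eta_1=\tfrac12+\omega f,\qquad\eta_a=\tfrac12\quad(a\ne1),
$$
where $f$ is smooth and $\omega>0$ is a small constant. Each decision region is then one of the sets $\mathcal Q^\pm=\{x\in\mathcal X:\pm f(x)\ge0\}$.

We use the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2): the two error probabilities of any test between laws $\mathbb P$ and $\mathbb P'$ sum to at least $\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$.

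Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]^d$ and vanishes outside $(-\frac14,\frac14)^d$. Put $h=1/\lceil T^{1/D}\rceil$.

**Lemma 7.** Let $P_0$ be a polynomial that does not depend on $T$. Let $0<\epsilon\le h^\beta$, and let $z_1,\dots,z_m$ have mutual sup-norm distance at least $h$. For $\sigma\in\{\pm1\}^m$, put
$$
f_\sigma(x)=P_0(x)+\epsilon\sum_{i=1}^m\sigma_i\,\varphi\big((x-z_i)/h\big).
$$
Suppose $\operatorname{Leb}\mathcal X\ge1/2$. Suppose also that $W_1,\dots,W_m\subseteq\mathcal X$ are disjoint and that $\sigma_if_\sigma\ge\epsilon/2$ on $W_i$ for every $\sigma$.

Then, for a small constant $\omega$, these instances satisfy Assumption 1 and have densities between positive constants. Moreover, every policy, even one that observes all past rewards, has
$$
\max_\sigma R_T\ge cT\epsilon\sum_i\operatorname{Leb}W_i .
$$

*Proof.* The bumps have disjoint supports, so their sum has derivatives of order $j\le\mathfrak b+1$ bounded by $Ch^{\beta-j}$. Its derivatives of order $\mathfrak b$ therefore have increments at most
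$$
C\min\{h^{\beta-\mathfrak b},\,h^{\beta-\mathfrak b-1}\|x-y\|\}\le C\|x-y\|^{\beta-\mathfrak b}.
$$
Its gradient is bounded because $\beta\ge1$. For small $\omega$, Assumption 1 thus holds and all means lie in $[\frac14,\frac34]$. The density is $1/\operatorname{Leb}\mathcal X\in[2^{-d},2]$.

Flipping $\sigma_i$ changes $\eta_1$ by at most $2\omega\epsilon$, on a set of probability at most $Ch^d$. The laws of $T$ complete observations then have divergence at most $CTh^d\epsilon^2\le C$.

Given $X_t=x\in W_i$, the decision whether to pull arm $1$ is a test of $\sigma_i$, and an error costs at least $\omega\epsilon/2$. Averaged over $\sigma$, the error probability is at least a positive constant. Integrate over $W_i$, and sum over $i$ and $t$. ∎

To check Assumption 2 we use the following observation.

**(R)** Suppose that, for each $x\in\mathcal Q$ and $r\le1$, the set $\mathcal Q$ contains a box with all sides at least $cr$ at distance at most $r/2$ from $x$. Then $\mathcal Q\cap B(x,r)$ contains a cube of side $\min\{c,1/(2\sqrt d)\}\,r$. So $\mathcal Q$ is regular, with constants depending only on $c$ and $d$.

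**Proof of Theorem 2.** Take $T$ large. In each case below, the regularity, density and margin constants do not depend on $T$ or $\sigma$. These constants determine $\bar c$. It suffices to check the margin condition for $\tau\le1$.

*Case I: $\alpha\beta\le d$.* HKM give the lower bound in this case. We include a short construction for completeness.

Take $P_0=0$ and $\epsilon=h^\beta$. Divide $[0,1]^d$ into cells of side $h$, and let $z_1,\dots,z_m$ be the centers of $m=\lceil h^{\alpha\beta-d}\rceil$ of them. Obtain $\mathcal X$ from $[0,1]^d$ by removing the shells $h/8<\|x-z_i\|_\infty<h/4$. Put $W_i=\{x:\|x-z_i\|_\infty\le h/8\}$.

Then $f_\sigma=\sigma_i\epsilon$ on $W_i$, and $f_\sigma=0$ on the rest of $\mathcal X$. Since $\sum_i\operatorname{Leb}W_i=\Theta(\epsilon^\alpha)$, Assumption 4 holds.

Each $\mathcal Q^\pm$ is a union of cubes of side $h/8$, which gives regularity at radii $r\le2\sqrt dh$. Each also contains at least half of every cell. For larger $r\le1$, the cells meeting $B(x,r/2)$ lie in $B(x,r)$ and have total volume at least $cr^d$. Thus Assumption 2 holds.

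Lemma 7 gives $\mathcal R_T\ge cT\epsilon^{1+\alpha}\ge cT^\zeta$.

*Case II: $d/\beta<\alpha\le d$.* We show that $\mathcal R_T\ge cT^\zeta$. Put $s=\alpha_*q_*=\max\{\alpha q_*,1\}\in[1,d]$. Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$, and take $P_0=u^{q_*}$. When $d=1$, the space $\mathbb R^0$ is a single point of volume one.

We build families $\mathcal D_j$ of closed dyadic cubes of side $2^{-j}$ in $\mathbb R^{d-1}$, starting from $\mathcal D_0=\{[0,1]^{d-1}\}$. If $|\mathcal D_j|<2^{(j+1)(d-s)}$, let $\mathcal D_{j+1}$ contain all children of its cubes. Otherwise keep one child of each. Since $1\le s\le d$, induction gives
$$
2^{j(d-s)}\le|\mathcal D_j|\le2^{d-1}2^{j(d-s)} .
$$

Choose the largest $\delta=2^{-J}$ for which $\epsilon:=(\delta/4)^{q_*}\le h^\beta$. Then $\epsilon\ge ch^\beta$. Since $q_*<\beta$, we have $\delta\le h/8$ for large $T$.

Under a uniformly random shift of the lattice $h\mathbb Z^{d-1}$, each cube of $\mathcal D_J$ lies entirely within sup-norm distance $h/8$ of a lattice point with probability at least $8^{1-d}$. Fix a shift for which at least this fraction of the cubes do so, and call their family $\mathcal D'$. Let $y_1,\dots,y_m$ be the lattice points involved, and put $z_i=(0,y_i)$.

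The support $\mathcal X$ consists of two kinds of boxes:

- *outer boxes* $\big(\pm[2^{-j-1},2^{-j}]\big)\times I$, for $0\le j\le J$ and $I\in\mathcal D_j$, said to be of generation $j$;
- *core boxes* $[-\delta/8,\delta/8]\times I$, for $I\in\mathcal D'$, said to be of generation $J$.

Generation $0$ has volume at least $1$, and generation $j$ has volume at most $C2^{-js}$. Let $W_i$ be the union of the core boxes associated with $y_i$.

On an outer box, $|u|^{q_*}\ge2\epsilon$. Because $q_*$ is odd, $f_\sigma$ has the sign of $u$ there, and $|f_\sigma|\ge|u|^{q_*}/2$. On $W_i$, we have $|u|^{q_*}\le\epsilon/2$ and the $i$th bump equals $1$. So $\sigma_if_\sigma\ge\epsilon/2$ there.

In particular, $|f_\sigma|\ge c2^{-jq_*}$ on generation $j$. Summing volumes over the generations with $c2^{-jq_*}\le\tau$ gives
$$
\mathbb P(|f_\sigma(X)|\le\tau)\le C\tau^{s/q_*}=C\tau^{\alpha_*}\le C\tau^\alpha .
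$$
This is Assumption 4.

For Assumption 2, let $x\in\mathcal Q^\pm$ lie in a generation-$j$ box over the cube $I$. If $r\le4\sqrt d\,2^{-j}$, use that box in (R). Otherwise, let $i\le j$ be the least integer with $4\sqrt d\,2^{-i}\le r$, and let $I'\in\mathcal D_i$ be the ancestor of $I$. The point $x$ and both outer boxes over $I'$ lie in $[-2^{-i},2^{-i}]\times I'$, a set of diameter at most $r/2$. The outer box of the appropriate sign satisfies (R).

Finally, $\sum_i\operatorname{Leb}W_i\ge c\delta^s\ge c\epsilon^{\alpha_*}$. Lemma 7 gives $\mathcal R_T\ge cT\epsilon^{1+\alpha_*}$, which is at least $cT^\zeta$ when $\zeta>0$. The value $\zeta=0$ is covered by Case IV.

*Case III: The saddle case.* Write $x=(u,y)$, and take $P_0=uy$ and $\epsilon=h^\beta$. For $1\le i<1/h$, put $\rho_i=\epsilon/(ih)$ and $z_i=(0,(i+\frac12)h)$. Since $\beta>2$, we have $\rho_i\le h/10$ for large $T$. Let $\mathcal X$ be the union of the rectangles
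$$
E_i^\pm=\big(\pm[2\rho_i,1]\big)\times[ih,(i+1)h],\qquad W_i=\big[-\tfrac{\rho_i}4,\tfrac{\rho_i}4\big]\times\big[(i+\tfrac38)h,(i+\tfrac58)h\big].
$$

On $E_i^\pm$ we have $\pm uy\ge2\epsilon$, so $\pm f_\sigma\ge|uy|/2$. On $W_i$ we have $|uy|\le\epsilon/2$, so $\sigma_if_\sigma\ge\epsilon/2\ge|uy|$. Since $\alpha<1$,
$$
\mathbb P(|f_\sigma(X)|\le\tau)\le C\operatorname{Leb}\{(u,y)\in[-1,1]^2:|uy|\le2\tau\}\le C\tau\log(e/\tau)\le C\tau^\alpha .
$$

We verify (R) for $x\in\mathcal Q^\pm$ as follows.

- If $r\ge10h$, use the box $(\pm[h,1])\times[h,1]$, which is within distance $2h$ of $x$.
- If $r<10h$ and $x\in E_i^\pm$, use $E_i^\pm$.
- If $10\rho_i\le r<10h$ and $x\in W_i$, use $E_i^\pm$, which is within distance $3\rho_i$ of $x$.
- If $r<10\rho_i$ and $x\in W_i$, use $W_i$.

We have $\sum_i\operatorname{Leb}W_i=\frac\epsilon8\sum_{1\le i<1/h}\frac1i\ge c\epsilon\log T$. Lemma 7 gives
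$$
\mathcal R_T\ge cT\epsilon^2\log T\ge cT^{1/(\beta+1)}\log T .
$$

*Case IV: The bound $\log T$, for every $\alpha$.* Let $\mathcal X$ be the union of three fixed, disjoint, congruent closed cubes $U_1,U_2,U_3$. Choose smooth functions $f_\pm$ equal to $1$ on $U_1$, to $-1$ on $U_2$, and to $\pm1$ on $U_3$. For small $\omega$, both instances satisfy Assumptions 1–4, with $\gamma=\omega^{-\alpha}$.

Fix a policy, and let $R^\pm$ be its regrets on the two instances. Let $n$ be the expected number of pulls of arm $1$ in $U_3$ under $f_-$. Then $R^-\ge\omega n$. By the chain rule, the divergence between the two laws of the observed history is at most $Cn$.

Given $X_t\in U_3$, the decision whether to pull arm $1$ is a test between the two instances. Summing the Bretagnolle–Huber inequality over $t$ gives
$$
R^-+R^+\ge\frac{\omega T}6e^{-Cn}.
$$
Either $n\ge(\log T)/(2C)$, or the right side is at least $\omega\sqrt T/6$. In both cases $\max\{R^-,R^+\}\ge c\log T$.

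Cases I–III prove the theorem when $\zeta>0$, including the full-information statement. Case IV proves it when $\zeta=0$. ∎
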